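\documentclass[letterpaper]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{restated}[1]{\medskip\noindent\textbf{#1.}\itshape}{\par\medskip}

\newcommand{\GG}{\mathcal{G}}
\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\CPoA}{\textup{C-PoA}}
\renewcommand{\vec}[1]{\mathbf{#1}}

\title{Diverse Uncertainty on Parallel Links:\\
A Short Proof of the Meir--Parkes Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meir and Parkes bounded the price of anarchy of nonatomic games on parallel links with affine costs, when each agent inflates the observed loads by her own uncertainty factor. We prove their theorem, with a better constant, by one comparison between two links followed by the AM--GM inequality. For the same class of games, a second short argument shows that no mixed population exceeds the tight worst-case bound of its worst type. We also derive their numerical bounds for homogeneous populations on arbitrary affine networks, and show that an instance-wise inequality stated with those bounds is false.
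\end{abstract}

\section{Introduction}

A driver who distrusts a traffic report may plan for heavier traffic than it announces. \citet{MP15} model this by giving agents of type $i$ an uncertainty level $r_i\geq 1$. An agent who minimizes her \emph{worst-case cost} (WCC) then acts as though every load were $r_i$ times its true value. With affine costs and a common level $r$, the value $r=1$ is ordinary selfish routing, and $r=2$ leads to the social optimum.

The harder question concerns a population whose levels differ. Let $r_j$ be the lowest level and $r_k$ the highest, and write $\CPoA$ for the price of anarchy under WCC behavior. The central result of Meir and Parkes for such populations (their Theorem~7) states that every affine game $\GG$ on parallel links satisfies
\begin{equation}\label{eq:MP}
\CPoA(\GG,\vec r)\leq \alpha_j\alpha_k,
\end{equation}
where
\[
\alpha_j=\begin{cases}\CPoA(\GG,r_j)& r_j<2\\ 1&\text{otherwise,}\end{cases}
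\qquad
\alpha_k=\begin{cases}r_k/2& r_k>2\\ 1&\text{otherwise.}\end{cases}
\]
Note that $\alpha_j$ is the price of anarchy of the given instance, and not a worst case over games. Their argument compares the potentials of several homogeneous games, and has three cases according to the position of $r_j$ and $r_k$ relative to $2$.

\paragraph{Our contribution.}
We give a direct proof of~\eqref{eq:MP} that treats all three cases at once (Theorem~\ref{th:main}). It compares the mixed equilibrium with the equilibrium of a single homogeneous population, and it uses no ordering of links or types and no deformation of one population into the other. Links with constant cost and unused links are allowed. When $r_k>2$, the proof also improves $\alpha_k$ to $r_k^2/(4(r_k-1))$.

Meir and Parkes wanted a bound by the worst single type, and offered the product~\eqref{eq:MP} as an approximation to it. Theorem~\ref{th:worst} gives the bound they wanted, again for affine games on parallel links.

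The one lemma that we need also yields their homogeneous bounds on every affine network, namely $\frac{2+2r}{3r}$ for $r\in[1,2]$ and $\frac r2$ for $r\geq 2$. The sharper form that we prove is already known (see Related work). Their Theorem~4 additionally claims an instance-wise inequality, which we refute for every $r\in(1,2)$. The proofs of results that are not needed for~\eqref{eq:MP} appear in the Appendix.

\section{Preliminaries}

\paragraph{Affine routing games.}
An \emph{affine nonatomic routing game} (NRG) $\GG$ has a finite directed graph with edge set $E$, edge costs $c_e(t)=a_et+b_e$ with $a_e,b_e\geq 0$, and finitely many agent types. Each type has a source, a target and a mass. A \emph{state} distributes each type over its source--target paths. We refer to a state by its load vector $\vec x=(x_e)_{e\in E}$, and call $e$ \emph{used} if $x_e>0$. The social cost is
\[
SC(\vec x)=\sum_{e}\left(a_ex_e^2+b_ex_e\right).
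\]
We denote its minimum over all states by $OPT$, and assume $OPT>0$ so that ratios are defined.

A \emph{resource selection game} (RSG) is an NRG on parallel links, each of which is available to every type. In an RSG, $\sum_e x_e$ is the total mass of agents, so it is the same in all states.

\paragraph{Uncertainty and equilibrium.}
An agent of level $r\geq 1$ perceives the edge costs $c^r_e(t)=ra_et+b_e$. Given levels $\vec r=(r_i)$, a state $\vec x$ is a \emph{WCC equilibrium} if each type $i$ uses only paths that are cheapest under the edge prices $c_e^{r_i}(x_e)$. When all levels equal $r$, we call it an \emph{$r$-equilibrium}. We rely on one standard fact \citep{BMW56}: the $r$-equilibria are exactly the states that minimize $\phi^r(\vec x)=\sum_e(\frac r2a_ex_e^2+b_ex_e)$. In particular, they exist.

\paragraph{The price of anarchy.}
$\CPoA(\GG,\vec r)$ is the supremum of $SC(\vec x)/OPT$ over WCC equilibria $\vec x$. We write $\CPoA(\GG,r)$ in the homogeneous case, and $\PoA(\GG)=\CPoA(\GG,1)$. Our bounds are stated in terms of
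\[
q(r)=\frac{4}{r(4-r)}\quad(1\leq r\leq 2),\qquad\quad
q(r)=\frac{r^2}{4(r-1)}\quad(r\geq 2).
\]
We have $q(r)\geq 1=q(2)$, since $(r-2)^2\geq0$. For $r\geq2$ we have $q(r)\leq\frac r2$, since $r\leq 2(r-1)$. For $r\in[1,2]$ we have $q(r)\leq\frac{2+2r}{3r}$, since $(1+r)(4-r)-6=(r-1)(2-r)\geq 0$.

\section{Equilibrium Quality with WCC Players}

\paragraph{Homogeneous uncertainty.}
We begin with the usual smoothness calculation. We state it for a single pair of load vectors, since we will later apply it to a state that need not be an $r$-equilibrium.

\begin{lemma}\label{lem:amgm}
Let $r\geq1$, and let $\vec x,\vec z$ be states of an affine NRG. If
\begin{equation}\label{eq:VI}
\sum_e c^r_e(x_e)\,(x_e-z_e)\leq 0,
\end{equation}
then $SC(\vec x)\leq q(r)\,SC(\vec z)$.
\end{lemma}
\begin{proof}
For any $t>0$, AM--GM gives $rx_ez_e\leq tx_e^2+\frac{r^2}{4t}z_e^2$. Hence \eqref{eq:VI} implies
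\[
\sum_e\left((r-t)a_ex_e^2+b_ex_e\right)\leq\sum_e\left(\tfrac{r^2}{4t}a_ez_e^2+b_ez_e\right).
\]
For $r\geq 2$ take $t=r-1$. The left side is then $SC(\vec x)$, and the right side is at most $q(r)SC(\vec z)$. For $r\leq2$ take $t=r^2/4$. The left side is then at least $SC(\vec x)/q(r)$, and the right side is $SC(\vec z)$.
\end{proof}

\begin{proposition}\label{th:homog}
For any affine NRG $\GG$ and any $r\geq 1$, $\CPoA(\GG,r)\leq q(r)$. In particular, every $2$-equilibrium is optimal.
\end{proposition}
\begin{proof}
In an $r$-equilibrium $\vec x$, every agent takes a cheapest path under the prices $c_e^r(x_e)$. Thus \eqref{eq:VI} holds for every state $\vec z$, including an optimal one.
\end{proof}

This contains the bounds $\frac r2$ and $\frac{2+2r}{3r}$ from Proposition~3 and Theorem~4 of Meir and Parkes. The latter theorem also asserts that for $r\in[1,2]$ and every affine NRG,
\begin{equation}\label{eq:false}
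\CPoA(\GG,r)\leq 2-\tfrac2r+\left(\tfrac2r-1\right)\PoA(\GG).
\end{equation}
Its proof takes a convex combination of a $1$-equilibrium and a $2$-equilibrium to be an $r$-equilibrium. This can fail when the two use different edges, and the inequality itself fails too.

\begin{proposition}\label{th:limits}
\begin{enumerate}
\item[(1)] For every $r\geq1$, some affine RSG with two links has $\CPoA(\GG,r)=q(r)$.
\item[(2)] For every $r\in(1,2)$, some affine RSG with two links has $\CPoA(\GG,r)=\PoA(\GG)>1$, and so violates~\eqref{eq:false}.
\item[(3)] For every $r\in[1,2]$, every affine NRG has $\CPoA(\GG,r)\leq\PoA(\GG)$.
\end{enumerate}
\end{proposition}

Thus for $r\in(1,2)$, the only valid bound by a fixed weighted average of $1$ and $\PoA(\GG)$ is $\PoA(\GG)$ itself. Part~(3) is due to \citet{SZRZ17}.

\paragraph{Diverse population.}
We now prove~\eqref{eq:MP}. The idea is to price all links as an agent of high uncertainty would. At these prices, a link that gains load when we pass from the low-uncertainty equilibrium to the mixed one is never dearer than a link that loses load.

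\begin{theorem}\label{th:main}
Let $\GG$ be an affine RSG and $\vec r$ an uncertainty vector. Set $\ell=\min\{2,r_j\}$ and $h=\max\{2,r_k\}$. If $\vec x$ is a WCC equilibrium for $\vec r$ and $\vec z$ is an $\ell$-equilibrium, then
\[
SC(\vec x)\leq q(h)\,SC(\vec z).
\]
Consequently, $\CPoA(\GG,\vec r)\leq\alpha_j\,q(h)\leq\alpha_j\alpha_k$.
\end{theorem}
\begin{proof}
Take any links $e,f$ with $x_e>z_e$ and $x_f<z_f$, and let $D=a_ex_e-a_fx_f$. In $\vec x$, agents of some level $r\in[\ell,h]$ use $e$, so they weakly prefer it to $f$. In $\vec z$, agents of level $\ell$ use $f$, so they weakly prefer it to $e$. That is,
\[
rD\;\leq\; b_f-b_e\;\leq\;\ell\,(a_ez_e-a_fz_f).
\]
If $D>0$ then $a_e>0$, so the right side is strictly below $\ell D\leq rD$, a contradiction. Hence $D\leq0$, and so $hD\leq rD\leq b_f-b_e$. In other words,
\[
c^h_e(x_e)\leq c^h_f(x_f).
\]
As this holds for all such pairs, there is a number $\lambda$ with $c_e^h(x_e)\leq\lambda$ whenever $x_e>z_e$, and $c_e^h(x_e)\geq\lambda$ whenever $x_e<z_e$. Therefore
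\[
\sum_e c^h_e(x_e)(x_e-z_e)\leq\lambda\sum_e(x_e-z_e)=0,
\]
and Lemma~\ref{lem:amgm} gives $SC(\vec x)\leq q(h)SC(\vec z)$.

Finally, $q(h)\leq h/2=\alpha_k$ and $SC(\vec z)\leq\alpha_j\,OPT$. The second inequality holds by the definition of $\alpha_j$ if $\ell<2$, and by Proposition~\ref{th:homog} if $\ell=2$.
\end{proof}

Combined with Proposition~\ref{th:homog}, the theorem gives the instance-independent bound $q(\ell)q(h)$. This product can be replaced by a maximum.

\begin{theorem}\label{th:worst}
For any affine RSG $\GG$ and any uncertainty vector $\vec r$, $\CPoA(\GG,\vec r)\leq\max_i q(r_i)$.
\end{theorem}

By Proposition~\ref{th:limits}(1), this value is attained in some game where all of the mass has the worst type. For example, on affine parallel links any mixture of levels in $[1,4]$ has price of anarchy at most $\frac43$, whereas \eqref{eq:MP} guarantees only $\frac83$ in the worst case. Theorem~\ref{th:worst} does not supersede Theorem~\ref{th:main}, which is stronger on instances where $\alpha_j$ is close to $1$ and $q(h)<q(\ell)$.

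\section{Discussion}

\paragraph{Related work.}
With affine costs, uncertainty level $r$ is equivalent to an altruism coefficient, or a sensitivity to marginal-cost tolls, of $r-1$. In this language, \citet{CK08} proved Proposition~\ref{th:homog} for $r\in[1,2]$, and also studied mixed populations on parallel links. Both branches of $q$ appear in \citet{MP18}, who use the smoothness method for modified costs of \citet{BSS11}. Lemma~\ref{lem:amgm} is that calculation, and we claim no novelty for it. The two-link examples behind Proposition~\ref{th:limits}(1) are the Pigou instances of \citet{MP15}.

Apart from the original proof, the closest precedent for Theorem~\ref{th:main} is Lemma~2.1 of \citet{BM19}. It shows that on parallel networks the least sensitive homogeneous population is the worst, provided that no agent overweights the marginal-cost toll. Their result allows convex costs, and for affine costs it is our case $h=2$. They order the paths by marginal cost, and then move the population toward a homogeneous one while tracking the flow. Our proof shares their view of load shifting between links of lower and higher marginal cost. It replaces the deformation by one comparison of the two end states, and replaces the marginal cost $c^2_e$ by $c^h_e$ in order to cover levels above $2$. Comparing the edges on which two equilibria differ is itself a familiar device, for instance in uniqueness proofs \citep{Mil05}. \citet{SZRZ17} obtain a related comparison for two types, of levels $1$ and $r\in[1,2]$, on serially linearly independent networks.

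As for Theorem~\ref{th:worst}, the case $r_k\leq2$ follows from the results above. For sensitivities on both sides of the optimal value, \citet{BM17b} analyze parallel affine networks under a link-utilization assumption. \citet{FBM19} remove that assumption for two links, where their optimal toll balances the two branches of $q$, and they leave larger networks open. We have not found Theorem~\ref{th:worst} in the literature for an arbitrary number of links.

\subsection{Conclusions}

The proof of Theorem~\ref{th:main} shows where parallel links matter: an agent on a link that gains load can switch directly to any link that loses load. Some structural assumption is necessary, since \eqref{eq:MP} fails on general networks, as Meir and Parkes note with reference to \citet{BM17a}. We have not addressed their bound for a small fraction of highly uncertain agents, or their results on worst-case regret. It would be interesting to know on which other networks Theorem~\ref{th:worst} holds.

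\appendix
\section{Proofs}

\begin{restated}{Proposition~\ref{th:limits}}
(1) For every $r\geq1$, some affine RSG with two links has $\CPoA(\GG,r)=q(r)$.
(2) For every $r\in(1,2)$, some affine RSG with two links has $\CPoA(\GG,r)=\PoA(\GG)>1$, and so violates~\eqref{eq:false}.
(3) For every $r\in[1,2]$, every affine NRG has $\CPoA(\GG,r)\leq\PoA(\GG)$.
\end{restated}
\begin{proof}
Consider two links with $c_1(t)=1$ and $c_2(t)=t$, and total mass $n$. The load on link~2 is $\min\{n,\frac1r\}$ in an $r$-equilibrium, and $\min\{n,\frac12\}$ in the optimum.

For $r\geq2$ take $n=2(r-1)/r^2$, which lies in $[\frac1r,\frac12]$. The $r$-equilibrium costs $n-\frac1r+\frac1{r^2}=(r-1)/r^2$, and $OPT=n^2$. The ratio is $q(r)$.

For $r\in[1,2]$ take $n=\frac1r$. The $r$-equilibrium and the $1$-equilibrium both put all agents on link~2, so
\[
\CPoA(\GG,r)=\PoA(\GG)=\frac{1/r^2}{1/r-1/4}=q(r).
\]
This completes~(1). If $1<r<2$ then $q(r)>1$, and the right side of~\eqref{eq:false} is a strict convex combination of $1$ and $q(r)$. It is therefore smaller than $q(r)$, which proves~(2). For instance, at $r=\frac32$ inequality~\eqref{eq:false} would read $\frac{48}{45}\leq\frac{46}{45}$.

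For~(3) we may assume $r>1$. Let $\vec x$ be an $r$-equilibrium and $\vec z$ a $1$-equilibrium. Then $\phi^r(\vec x)\leq\phi^r(\vec z)$ and $\phi^1(\vec x)\geq\phi^1(\vec z)$. Since $(r-1)SC=\phi^r-(2-r)\phi^1$, it follows that $SC(\vec x)\leq SC(\vec z)$.
\end{proof}

\begin{restated}{Theorem~\ref{th:worst}}
For any affine RSG $\GG$ and any uncertainty vector $\vec r$, $\CPoA(\GG,\vec r)\leq\max_i q(r_i)$.
\end{restated}
\begin{proof}
Let $\theta=\min_i\min\{r_i/4,\,1/r_i\}\in(0,\frac12]$, so that all levels lie in $[4\theta,1/\theta]$. We have $q(r)=\frac1{4t(1-t)}$ for $t=\min\{r/4,1/r\}$, and this expression decreases in $t$ on $(0,\frac12]$. Hence
\[
Q:=\max_iq(r_i)=\frac1{4\theta(1-\theta)}\geq1.
\]

Let $\vec x$ be a WCC equilibrium, and write $y_e=a_ex_e$. Suppose agents of level $r$ use link $e$. Then $ry_e+b_e\leq ry_f+b_f$ for every link $f$. Multiply this by $\kappa=\max\{1,\frac1{(1-\theta)r}\}$. Since $1\leq\kappa\leq Q$ and $\frac1{1-\theta}\leq\kappa r\leq\frac1\theta$, we obtain
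\[
\frac{y_e}{1-\theta}+b_e\;\leq\;\frac{y_f}{\theta}+Qb_f
\qquad\text{for all used $e$ and all $f$.}
\]
Let $\lambda$ be the largest value of the left side over used links. For each link $e$, set
\[
u_e=\lambda-Qb_e,\qquad p_e=\lambda-b_e-y_e.
\]
Every link then satisfies $y_e\geq\theta u_e$. Every used link also satisfies $0\leq y_e\leq(1-\theta)(\lambda-b_e)$, and so $p_e\geq\theta(\lambda-b_e)\geq\max\{0,\theta u_e\}$.

Now let $\vec w$ be any state. Since $\sum_e\lambda(w_e-x_e)=0$,
\[
Q\cdot SC(\vec w)-SC(\vec x)=\sum_e\left(Qa_ew_e^2+x_ep_e-u_ew_e\right).
\]
We show that each summand is nonnegative. We always have $x_ep_e\geq0$, so this is clear when $u_e\leq0$. If $u_e>0$, then $y_e>0$, so $e$ is used. Thus $(y_e-\theta u_e)(p_e-\theta u_e)\geq0$, while $y_e+p_e=\lambda-b_e\geq u_e$. Together these give
\[
y_ep_e\;\geq\;\theta u_e(y_e+p_e)-\theta^2u_e^2\;\geq\;\theta(1-\theta)u_e^2=\frac{u_e^2}{4Q}.
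\]
By AM--GM, $Qa_ew_e^2+x_ep_e\geq2w_e\sqrt{Qy_ep_e}\geq u_ew_e$. Taking $\vec w$ to be optimal yields $SC(\vec x)\leq Q\cdot OPT$.
\end{proof}

\end{document}
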